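\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Bandwidth and Moment Conditions for Local Gaussian Estimation of Entropy and Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local Gaussian estimators of entropy and mutual information (MI) of Gao, Ver Steeg and Galstyan were stated to be asymptotically unbiased whenever the bandwidth satisfies $h\to0$ and $Nh\to\infty$. We show that this is false, even for normal data, and we find the conditions that replace it. We treat the Gaussian kernel with a deterministic scalar bandwidth such that $h\to0$ and $Nh^d\to\infty$, and every density on $\R^d$ with finite entropy and a finite logarithmic moment. We bound the error from both sides, with the same leading constant, by sums of squared nearest-neighbor distances. For $d\ge2$, the entropy estimator is asymptotically unbiased if and only if the mean squared distance to the $d$-th nearest neighbor is $o(h^2)$. For every $p$ we determine which of these bandwidths work for all such densities with a finite $p$-th moment. For $p\le2$, none does. For two independent standard normal variables, the MI estimate is $\log N/(Nh^2)$ up to a vanishing error and a factor $1+o(1)$, so it can diverge although the true MI is zero. Changing the estimator only at isolated sample points restores consistency throughout our setting.
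\end{abstract}

\section{Introduction}\label{sec:intro}

Mutual information is often estimated by approximating the unknown density near each sample point and averaging the logarithms of the results. Nearest-neighbor methods use a flat approximation, which is poor when the variables are strongly dependent \citep{gao15a}. \citet{gao15b} proposed to fit a Gaussian at each point by local likelihood instead. A Gaussian can become thin in any direction, so it can follow a nearly functional relationship. Their main theoretical claims (Theorems 2 and 3 there) are that the resulting estimators of entropy and MI are asymptotically unbiased as soon as $h\to0$ and $Nh\to\infty$, where $h$ is the bandwidth and $N$ the sample size.

It is natural to ask how far such a guarantee can extend. \citet{gov16} noted that in dimension $d$ one needs $Nh^d\to\infty$, and then turned to a different estimator with local bandwidths. For the classical Kozachenko--Leonenko estimator the answer is known: when the entropy is finite, it is consistent in $L^1$ exactly when the data have a logarithmic moment \citep{dg22}. We know of no corresponding result for local Gaussian fits.

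Our main contribution is a two-sided formula for the error of the local Gaussian estimator, with the Gaussian kernel and a deterministic scalar bandwidth satisfying $h\to0$ and $Nh^d\to\infty$. It requires only finite entropy and a logarithmic moment. The density need not be smooth or bounded. The formula shows that the fit becomes thin at every isolated sample point, whether or not the variables are dependent, and that the resulting error grows like the \emph{square} of the distance to the neighbors. This has three consequences. First, the two claims above fail for normal data, even after $Nh\to\infty$ is strengthened to $Nh^d\to\infty$. Second, we obtain a necessary and sufficient condition on the bandwidth under each moment assumption. Third, isolated points are the only obstruction, and a simple trimming rule removes it.

Section~\ref{sec:def} defines the estimators, and Section~\ref{sec:limit} describes informally what happens at an isolated point. We state the theorems in Section~\ref{sec:results} and prove them in Section~\ref{sec:proofs}. The last two sections discuss earlier work and open problems.

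\section{Formal Problem Definition}\label{sec:def}

Let $X_1,\dots,X_N$, with $N\ge d+1$, be i.i.d.\ copies of a random vector $X\in\R^d$ with density $f$ and entropy $H=-\int f\log f$. For MI we split $X=(X',X'')$ into blocks of dimensions $d',d''\ge1$, so that $d$ is always the joint dimension, and put $I=H(X')+H(X'')-H(X)$. Let $K$ be the standard normal density on $\R^d$ and $K_h(x)=h^{-d}K(x/h)$.

\begin{definition}[Local Gaussian estimators, \citealp{gao15b}]\label{def:lg}
For $x\in\R^d$, let $g_x$ maximize
\[
\frac1N\sum_{j=1}^N K_h(X_j-x)\log g(X_j)-\int K_h(y-x)g(y)\,dy
\]
over all nondegenerate normal densities $g$. Set $\widehat f(x)=g_x(x)$ and
\[
\widehat H=-\frac1N\sum_{i=1}^N\log\widehat f(X_i),\qquad
\widehat I=\widehat H(X')+\widehat H(X'')-\widehat H(X),
\]
where the three entropy estimates use the same $h$.
\end{definition}

A maximizer exists almost surely, as we check in Section~\ref{sec:fit}. Ties may be broken by any measurable rule that ignores the order of the sample.

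\begin{definition}
A density $f$ is \emph{regular} if $\int f|\log f|<\infty$ and $\E\log(1+|X|)<\infty$. A deterministic sequence $h=h_N$ is \emph{admissible} if $h\to0$ and $Nh^d\to\infty$.
\end{definition}

The marginals of a regular density are regular. Indeed, the logarithmic moment bounds their entropies from above, and subadditivity then bounds them from below. Our goal is to decide for which regular $f$ and admissible $h$ the estimators converge to $H$ and $I$.

\section{Limitations of Local Gaussian Fits}\label{sec:limit}

Let $R_{i,k}$ be the distance from $X_i$ to its $k$-th nearest neighbor among the other sample points, and let
\[
\tau_{i,k}=\frac{R_{i,k}^2}{4h^2}.
\]
The following picture is only a guide to the proofs. Suppose that $R_{i,1}$ is much larger than $h$. Almost all the kernel weight at $X_i$ then falls on $X_i$ itself, and the $k$-th neighbor has relative weight $e^{-2\tau_{i,k}}$. The weighted covariance matrix has eigenvalues of roughly these sizes, for $k=1,\dots,d$. Narrowing the fitted Gaussian along the $k$-th eigenvector therefore raises its log-density at $X_i$ by about $\tau_{i,k}$.

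The fit must integrate to one, while the sample puts mass only $1/N$ near $X_i$. It can dispose of the excess mass by staying wide in one direction, and it narrows in the other $d-1$. Narrowing in the last direction as well gains $\tau_{i,1}$ and incurs a penalty of about $N$. This suggests the quantities
\begin{equation}\label{eq:gamma}
\gamma_i(c)=\sum_{k=2}^d\tau_{i,k}+\tau_{i,1}\one\{\tau_{i,1}>cN\},
\qquad
\Gamma_N(c)=\frac1N\sum_{i=1}^N\gamma_i(c),
\end{equation}
with $c$ close to $1$. Isolated points form a vanishing fraction of the sample, so pointwise consistency of $\widehat f$ does not detect them. They can nevertheless dominate the average in Eq.~\ref{eq:gamma}. This is why the dominated convergence argument of \citet{gao15b} cannot be completed.

\section{Error of the Entropy and Mutual Information Estimators}\label{sec:results}

Our first theorem says that $\Gamma_N$ accounts for all of the error that does not vanish.

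\begin{theorem}[Error Formula]\label{th:main}
Let $d\ge1$, let $f$ be regular and let $h$ be admissible. For every $\varepsilon\in(0,1)$ there are random variables $\xi_N\ge0$ with $\E\xi_N\to0$ such that
\[
(1-\varepsilon)\,\Gamma_N(1+\varepsilon)-\xi_N\ \le\ H-\widehat H\ \le\ (1+\varepsilon)\,\Gamma_N(1-\varepsilon)+\xi_N .
\]
\end{theorem}

For example, if $f$ is regular and $\E|X|^2=\infty$, then $\E\widehat H=-\infty$ for all large $N$. To see this, restrict to the event that $X_2,\dots,X_N$ lie in a fixed ball, which gives $\E\gamma_1(2)=\infty$.

\begin{theorem}[Consistency Criterion]\label{th:crit}
Let $d\ge2$, let $f$ be regular and let $h$ be admissible. The following are equivalent:
\[
\text{(i) }\ \E R_{1,d}^2=o(h^2);\qquad
\text{(ii) }\ \E|\widehat H-H|\to0;\qquad
\text{(iii) }\ \E\widehat H\to H .
\]
They imply $\E|\widehat I-I|\to0$. If $\E|X|^2<\infty$, they are also equivalent to
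\[
\text{(iv) }\ \E\widehat I\to I\ \text{ both with bandwidth $h$ and with bandwidth $h/2$.}
\]
\end{theorem}

For $0<p<\infty$, let $\mathcal F_p$ be the set of regular densities with $\E|X|^p<\infty$. Put $p^*=2d/(d-2)$ if $d\ge3$ and $p^*=\infty$ if $d\le2$, and let
\[
h_N^*(p)=\begin{cases}
N^{1/p-1/2}, & p<p^*,\\
(\log N/N)^{1/d}, & p=p^*,\\
N^{-1/d}, & p>p^*.
\end{cases}
\]

\begin{theorem}[Sharp Bandwidth under a Moment Condition]\label{th:mom}
Let $d\ge1$ and let $h$ be admissible. Then $\E\widehat H\to H$ for every $f\in\mathcal F_p$ if and only if
\begin{equation}\label{eq:cond}
\liminf_{N\to\infty}\ h_N/h_N^*(p)>0 .
\end{equation}
For $d\ge2$ and any split of the coordinates, the same condition is necessary and sufficient for $\E\widehat I\to I$ on all of $\mathcal F_p$. When it fails, there are bounded, infinitely differentiable counterexamples.
\end{theorem}

Thus no admissible bandwidth works for all regular densities of finite variance. Admissibility alone suffices exactly when $p>2d/(d-2)$ and $d\ge3$. The requirement $Nh^d\to\infty$ cannot be dropped for entropy: we also prove that, for every density, every $N\ge d+1$ and every $h$,
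\begin{equation}\label{eq:ceiling}
\E\widehat H\le\log(Nh^d)+C_d ,
\end{equation}
where $C_d$ depends only on $d$.

Failure does not require heavy tails. It occurs even when the local model is exactly correct.

\begin{theorem}[Normal Data]\label{th:gauss}
Let $h$ be admissible.
\begin{enumerate}
\item[(a)] Let $d=1$ and let $X$ be standard normal. Then $\widehat H\to H$ in probability if and only if $Nh^2\log N\to\infty$. If $Nh^2\log N\to0$, then $\widehat H\to-\infty$ in probability.
\item[(b)] Let $d=2$ and let $X$ be normal with unit variances and fixed correlation $\rho\in(-1,1)$. Then
\[
\E\Bigl|\widehat I-I-\sqrt{1-\rho^2}\,\frac{\log N}{Nh^2}\Bigr|=o\Bigl(1+\frac{\log N}{Nh^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

With $\rho=0$ and $h^2=\sqrt{\log N}/N$, the true MI is zero and $Nh^2\to\infty$, yet $\widehat I/\sqrt{\log N}\to1$ in $L^1$.

Finally, we repair the estimator. Let $\widehat p(x)=N^{-1}\sum_jK_h(X_j-x)$ be the kernel density estimate. Define $\widetilde H$ by replacing $\widehat f(X_i)$ with $\widehat p(X_i)$ in $\widehat H$ whenever $R_{i,d}>h$. Define $\widetilde I$ by applying this rule to each of the three entropies in its own dimension.

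\begin{theorem}[Trimmed Estimator]\label{th:trim}
For every regular $f$ and admissible $h$, we have $\E|\widetilde H-H|\to0$ and, if $d\ge2$, $\E|\widetilde I-I|\to0$.
\end{theorem}

At a point with $d$ neighbors within distance $h$ the fit is unchanged, so it can still be arbitrarily thin.

\section{Proofs of the Theorems}\label{sec:proofs}

We begin with three lemmas about the fit at $X_1$, and write $R_k$, $\tau_k$, $\gamma(c)$ for $R_{1,k}$, $\tau_{1,k}$, $\gamma_1(c)$. In Sections~\ref{sec:fit}--\ref{sec:pmain}, a constant $C$ depends only on $d$, and $C_\delta$ only on $d$ and $\delta$. We use two standard facts.
\begin{enumerate}
\item[(N1)] Almost surely, a sample point is among the $k$ nearest neighbors of at most $Ck$ other sample points \citep{stone77,bd15}.
\item[(N2)] The open balls with centers $X_i$ and radii $R_{i,k}/2$ cover no point more than $k$ times. Otherwise the center $X_i$ of the largest of $k+1$ overlapping balls would have $k$ neighbors closer than $R_{i,k}$.
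\end{enumerate}

\subsection{The Local Optimization Problem}\label{sec:fit}

Put
\[
U_j=\frac{X_j-X_1}{h},\quad w_j=e^{-|U_j|^2/2},\quad S=\sum_{j=1}^Nw_j,\quad \nu=\frac NS\in[1,N],\quad Q=\frac1S\sum_{j=1}^Nw_j\delta_{U_j}.
\]
Let $m=\E_Qu$, $T=\E_Quu^\top$ and $t=\tr T$. The covariance $T-mm^\top$ is positive definite almost surely. By Cauchy--Schwarz,
\begin{equation}\label{eq:kappa}
\kappa:=1+m^\top(T-mm^\top)^{-1}m=\sup_{\phi\ \mathrm{affine},\ \phi\ne0}\frac{\phi(0)^2}{\E_Q\phi^2}.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $T$, and define
\[
V=(1+t)\kappa\ge1,\qquad \ell_k=\tfrac12\log^+\frac1{\lambda_k},\qquad G=\sum_{k=2}^d\ell_k,\qquad D=\log\frac{\widehat f(X_1)}{\widehat p(X_1)} .
\]

For a normal density $g$, the function $q(u)=g(X_1+hu)/\widehat p(X_1)$ has the form
\[
q(u)=\nu\,(\det A)^{1/2}\exp\{-\tfrac12(u-\mu)^\top A(u-\mu)\},\qquad \mu\in\R^d,\ A\succ0 .
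\]
Maximizing the local likelihood at $X_1$ is the same as maximizing $J=\E_Q\log q-B$, where
\begin{equation}\label{eq:B}
B=\int Kq=\nu\det(I_d+A^{-1})^{-1/2}\exp\{-\tfrac12\mu^\top(I_d+A^{-1})^{-1}\mu\}\le\nu .
\end{equation}
The normal log-likelihood $\E_Q\log q$ has compact superlevel sets and $B$ is bounded, so the maximum is attained. At the maximizer, $D=\log q(0)$.

There is no closed form for this maximizer. The following deterministic lemma takes its place.

\begin{lemma}\label{lem:det}
For each $\delta\in(0,\frac12]$, every maximizer satisfies at least one of
\begin{align*}
\text{(I)}\quad&\ell_1\le\nu+C_\delta V &&\text{and}\quad |D-G|\le C_\delta V;\\
\text{(II)}\quad&\ell_1\ge(1-\delta)\nu-C_\delta V &&\text{and}\quad |D-G-\ell_1|\le\delta\ell_1+C_\delta V .
\end{align*}
Moreover, $D\to0$ along any sequence of samples for which $m\to0$, $T\to I_d$ and $\nu\to\infty$.
\end{lemma}

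\begin{proof}
\emph{Step 1: stationarity.} Let $y=(I_d+A)^{-1}\mu$ and $b=Ay=\mu-y$. Let $g_0$ be the normal law with mean $\mu$ and covariance $A^{-1}$. The probability density $g_1=Kq/B$ is normal with mean $b$ and covariance $(I_d+A)^{-1}$. With $\Phi(u)=(u-b)^\top(I_d+A)(u-b)$ and $\Lambda=\frac12\log\det(I_d+A)$, we therefore have
\begin{equation}\label{eq:logq}
\log q(u)=\log B+\Lambda-\tfrac12\Phi(u)+\tfrac12|u|^2 .
\end{equation}
The scores of the normal family span the polynomials of degree at most two with mean zero under $g_0$. Stationarity of $J$ thus says that
\begin{equation}\label{eq:mix}
\E_Q\phi=B\,\E_{g_1}\phi+(1-B)\,\E_{g_0}\phi\qquad\text{for all polynomials $\phi$ of degree at most two.}
\end{equation}
Now $\E_{g_1}\Phi=d$ and $\E_{g_0}\Phi=d+\tr A^{-1}+y^\top(I_d+A)y$. Since $y^\top(I_d+A)y\le|\mu|^2$, we have $d\le\E_{g_0}\Phi\le d+\E_{g_0}|u|^2$. If $B\ge1$, Eq.~\ref{eq:mix} gives $\E_Q\Phi\le d$. If $B<1$, Eq.~\ref{eq:mix} with $\phi=|u|^2$ gives $(1-B)\E_{g_0}|u|^2\le t$. In both cases,
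\begin{equation}\label{eq:Phi}
\E_Q\Phi\le d+t,\qquad \Phi(0)\le\kappa\,\E_Q\Phi\le dV .
\end{equation}
The second bound uses Eq.~\ref{eq:kappa} and the fact that $\Phi$ is a sum of squares of affine functions.

It follows that $\tr((I_d+A)T)\le2\E_Q\Phi+2\Phi(0)\le4dV$, and so
\begin{equation}\label{eq:A}
I_d+A\preceq4dV\,T^{-1}.
\end{equation}
Let $\alpha$ be the smallest eigenvalue of $A$ and $\omega=\frac12\log(1+\alpha)$. Comparing ordered eigenvalues in Eq.~\ref{eq:A} gives
\begin{equation}\label{eq:omega}
\omega\le\ell_1+CV,\qquad \Lambda\le\omega+G+CV .
\end{equation}
By Eqs.~\ref{eq:logq} and \ref{eq:Phi},
\begin{equation}\label{eq:DJ}
|D-\log B-\Lambda|\le CV,\qquad |J+B-\log B-\Lambda|\le CV .
\end{equation}

\emph{Step 2: two competitors.} Take mean zero and a precision matrix that is diagonal in the eigenbasis of $T$, with $k$-th entry $e^{2\ell_k}$ for $k\ge2$. If the first entry is $\nu^{-2}$, the penalty in Eq.~\ref{eq:B} is at most $1$, and the objective is at least $G-1-(d+t)/2$. If the first entry is $e^{2\ell_1}$, the objective is at least $G+\ell_1-\nu-(d+t)/2$. Hence the maximum satisfies $J\ge G+(\ell_1-\nu)^+-CV$. Together with Eqs.~\ref{eq:omega} and \ref{eq:DJ}, this gives
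\begin{gather}
(\ell_1-\nu)^++B-\log B\le\omega+CV,\label{eq:key1}\\
G+B+(\ell_1-\nu)^+-CV\ \le\ D\ \le\ G+\log B+\omega+CV.\label{eq:key2}
\end{gather}

\emph{Step 3: the two cases.} If $\alpha\le2dV/\delta$, then $\omega\le C_\delta V$. Since $B-\log B\ge B/2$, Eq.~\ref{eq:key1} bounds both $B$ and $(\ell_1-\nu)^+$ by $C_\delta V$. Eq.~\ref{eq:key2} then gives (I).

Suppose that $\alpha>2dV/\delta$. We have $\mu^\top(I_d+A^{-1})^{-1}\mu=b^\top(I_d+A^{-1})b\le\Phi(0)/\alpha$ and $\log\det(I_d+A^{-1})\le d/\alpha$. Eq.~\ref{eq:B} gives $B\ge\nu e^{-dV/\alpha}\ge(1-\delta/2)\nu$. Also $\log B\le\log\nu\le\delta\nu/2+C_\delta$. Eqs.~\ref{eq:omega}, \ref{eq:key1} and \ref{eq:key2} now give
\[
(1-\delta)\nu\le\ell_1+C_\delta V,\qquad |D-G-\ell_1|\le\delta\nu/2+C_\delta V .
\]
Since $\nu/2\le(1-\delta)\nu$, this is (II).

\emph{Step 4: the limit.} Along the given sequence, $V$ and $\ell_1$ are bounded. By Eqs.~\ref{eq:Phi}--\ref{eq:omega} and \ref{eq:key1}, so are $A$, $b$ and $|\log B|$. Thus the polynomial $P=\log q$ has bounded coefficients, and $\E_QP-\int KP\to0$. The competitor with mean zero and precision $\nu^{-2/d}I_d$ is bounded by $1$, and shows that $J\ge-1-o(1)$. Therefore
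\[
0\le\int K\,(e^P-1-P)=-J-1+o(1)\le o(1).
\]
By Fatou's lemma every limit point of $P$ is the zero polynomial. Hence $D=P(0)\to0$.
\end{proof}

\subsection{Uniform Integrability}\label{sec:ui}

From now on $f$ is regular, $h$ is admissible, and $N$ is large enough that $h\le1\le Nh^d$. The letter $W$ denotes a nonnegative sequence that is uniformly integrable (UI) in $N$. It may change from line to line and depend on fixed parameters such as $\delta$. We often use that $\log^+Y_N$ is UI when $Y_N\ge0$ has bounded mean.

Partition $\R^d$ into cubic cells of diameter $h$, indexed by $\mathbb Z^d$. Let $c_i$ be the cell of $X_i$, let $n(c)$ be the number of sample points in cell $c$, and put $n=n(c_1)$. For $\beta>0$, let $e_z$ be the supremum of $e^{-\beta|x-x'|^2/h^2}$ over $x$ in cell $0$ and $x'$ in cell $z$. These numbers are summable and do not depend on $h$. Define
\[
Z_\beta=\sum_z e_z\frac{n(c_1+z)}{n},\qquad Z=Z_{1/4}.
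\]
Then
\begin{equation}\label{eq:Z}
\sum_je^{-\beta|U_j|^2}\le nZ_\beta,\qquad e^{-1/2}n\le S\le nZ .
\end{equation}
Let $\pi_h$ be the $f$-probability of the ball of radius $h$ about $X_1$.

\begin{lemma}\label{lem:ui}
(a) $D\to0$ and $\tau_d\to0$ in probability. (b) $Z_\beta$, $V$ and $\log^+(h^d/\pi_h)$ are UI. (c) $\E|\log\widehat p(X_1)-\log f(X_1)|\to0$.
\end{lemma}

\begin{proof}
Almost surely, $X_1$ is a Lebesgue point $x$ of $f$ with $f(x)>0$. Condition on this point. Let $\psi$ be a polynomial times either $e^{-|u|^2/2}$ or the indicator of a ball or cube. Then $(Nh^d)^{-1}\sum_j\psi(U_j)$ has mean $f(x)\int\psi+o(1)$ and variance $O(1/(Nh^d))$. This holds uniformly over cubes in a bounded region. Hence, in probability,
\[
\widehat p(X_1)\to f(X_1),\quad m\to0,\quad T\to I_d,\quad \nu\to\infty,\quad \tau_d\to0,\quad n(c_1+z)/n\to1 .
\]
With Lemma~\ref{lem:det}, this proves (a).

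By symmetry,
\[
\E\frac{n(c_1+z)}{n}=\frac1N\,\E\sum_{c:\,n(c)\ge1}n(c+z)\le1 .
\]
A nonnegative sequence with mean at most $1$ that tends to $1$ in probability does so in $L^1$. Thus $Z_\beta$ converges in $L^1$ and is UI.

For $V$, let $L_i$ be the supremum of $\phi(X_i)^2/\sum_{j:\,c_j=c_i}\phi(X_j)^2$ over affine $\phi$, with $0/0=0$. Within a cell, the $L_i$ are the diagonal entries of an orthogonal projection of rank at most $d+1$. So they sum to at most $d+1$. Eq.~\ref{eq:kappa} gives $\kappa\le e^{1/2}SL_1$, and Eq.~\ref{eq:Z} gives $S(1+t)\le CnZ$. Hence $V\le CZnL_1$.

Let $L^*=\max\{nL_i:c_i=c_1\}$. When the cell $c_1$ is rescaled to the unit cube, the empirical moments of its points tend in probability to those of the uniform law. So $L^*$ is tight. The variables $Z$, $n$ and $L^*$ depend on the index $1$ only through its cell. Averaging over the points of each cell gives, for $a\ge0$,
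\begin{equation}\label{eq:lev}
\E[ZnL_1;\,ZnL_1>a]\le\E[ZnL_1;\,ZL^*>a]\le(d+1)\,\E[Z;\,ZL^*>a].
\end{equation}
Since $Z$ is UI and $ZL^*$ is tight, $V$ is UI.

Let $\pi_c\le\pi_h$ be the probability of the cell $c_1$. Then
\[
\E\Bigl[(1+|X_1|)^{-d-1}\frac{h^d}{\pi_c}\Bigr]\le\sum_ch^d\sup_{x\in c}(1+|x|)^{-d-1}\le C .
\]
By the logarithmic moment, $\log^+(h^d/\pi_c)$ is UI. This completes (b).

For (c), it remains to show that $|\log\widehat p(X_1)|$ is UI. We have $1/\widehat p(X_1)\le C(N\pi_c/n)(h^d/\pi_c)$. Given $X_1$, the count $n-1$ is binomial, so $\E[N\pi_c/n]\le1$. This handles the negative part. For the positive part,
\[
\E\frac{\widehat p(X_1)}{1+f(X_1)}\le\frac{C}{Nh^d}+\int K_h*f\le C,
\]
and $\log(1+f(X_1))$ is integrable.
\end{proof}

The bound $\E Z\le C$ and Eq.~\ref{eq:lev} with $a=0$ need no assumptions on $f$ or $h$, and give $\E V\le C$. Lemma~\ref{lem:det} gives $D\ge-CV$, and $\widehat p(X_1)\ge K(0)/(Nh^d)$. This proves Eq.~\ref{eq:ceiling}.

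\begin{lemma}\label{lem:eig}
For every $\delta>0$ there is a UI sequence $W$ such that, for $k=1,\dots,d$,
\[
|\ell_k-\tau_k|\le\bigl|\tfrac12\log(1/\lambda_k)-\tau_k\bigr|\le\delta\tau_d+W .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\tau_k\ge0$. We may assume $\delta<1$.

\emph{Step 1: upper bounds on the eigenvalues.} The first $k-1$ neighbors contribute a matrix of rank at most $k-1$ to $T$. So $\lambda_k$ is at most the trace of the rest. By Eq.~\ref{eq:Z},
\[
\lambda_k\le\frac1S\sum_{j:\,|U_j|^2\ge4\tau_k}w_j|U_j|^2\le C_\delta\,e^{-2(1-\delta)\tau_k}Z_{\delta/4}.
\]
Therefore
\begin{equation}\label{eq:eiglow}
\tfrac12\log(1/\lambda_k)\ge(1-\delta)\tau_k-W .
\end{equation}

\emph{Step 2: a lower bound on the determinant.} Let $\mathcal N=\{j\ne1:|X_j-X_1|\le\max(h,R_d)\}$ and $r=|\mathcal N|$. Then $r\ge\max(d,n-1)\ge n/2$. Draw distinct indices $j_1,\dots,j_d$ uniformly from $\mathcal N$, and put
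\[
\Delta=\log^+\frac1{|\det(U_{j_1},\dots,U_{j_d})|}.
\]
Either all points of $\mathcal N$ are within $h$ of $X_1$, or $\mathcal N$ consists of the $d$ nearest neighbors. In both cases $\prod_kw_{j_k}\ge\exp(-d/2-2\sum_k\tau_k)$. The Cauchy--Binet formula and Jensen's inequality give
\[
\det T\ge S^{-d}\binom rd\exp\Bigl(-\frac d2-2\sum_{k=1}^d\tau_k-2\bar\Delta\Bigr),\qquad \bar\Delta=\E[\Delta\mid X_1,\dots,X_N].
\]
Since $\binom rd\ge(r/d)^d$ and $S\le2rZ$, we obtain
\begin{equation}\label{eq:det}
\sum_{k=1}^d\tfrac12\log(1/\lambda_k)\le\sum_{k=1}^d\tau_k+\bar\Delta+W .
\end{equation}

\emph{Step 3: the law of the chosen neighbors.} First, each $X_{j_k}$ has density at most $Cf$. To see this, define $\mathcal N_i$ and $r_i$ at $X_i$ in the same way. By symmetry it suffices to show that $\sum_{i:\,j\in\mathcal N_i}1/r_i\le C$ for each $j$. By (N1), at most $C$ of these $i$ have $R_{i,d}>h$. The others lie within $h$ of $X_j$, hence in at most $C$ cells. Each cell contributes at most $2$, because $r_i\ge n(c_i)/2$.

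Second, given $X_1$, the tuple $(X_{j_1},\dots,X_{j_d})$ has density at most $\prod_kf(x_k)/\pi_h^d$. Write $(a)_d=a(a-1)\cdots(a-d+1)$. Let $M$ count the indices $j>d+1$ with $|X_j-X_1|\le h$. Given $X_1$, it is binomial with parameters $N-1-d$ and $\pi_h$, and it is independent of $X_2,\dots,X_{d+1}$. If $2,\dots,d+1\in\mathcal N$, then $r\ge M+d$. So, given the sample, this ordered tuple is chosen with probability at most $1/(M+d)_d$. There are $(N-1)_d$ ordered tuples, and summing the binomial series gives $\E[1/(M+d)_d\mid X_1]\le1/((N-1)_d\,\pi_h^d)$. This proves the claim.

\emph{Step 4: the size of $\Delta$.} Put
\[
Y=\log^+(R_d/h)+\log^+(h^d/\pi_h)+\sum_{k=1}^d\log^+f(X_{j_k}),\qquad a=2(d+1)^2 .
\]
On the event $Y\le s$, each $|U_{j_k}|$ is at most $e^s$, and the conditional density of $(U_{j_1},\dots,U_{j_d})$ is at most $e^{2ds}$. The function $|\det|^{-1/2}$ is locally integrable, as one sees by writing $|\det|$ as a product of distances to proper subspaces. Markov's inequality for Lebesgue measure gives, for $s\ge0$,
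\[
\Pp(\Delta>as,\ Y\le s)\le Ce^{2ds}e^{d^2s}e^{-as/2}=Ce^{-s}.
\]
If $v\ge0$ and $\Delta>a(Y+1+v)$, this event occurs for the integer $s=\lceil Y+v\rceil\ge v$. Hence $\Pp(\Delta>a(Y+1+v))\le Ce^{-v}$, and $\Delta\le aY+W$.

By Lemma~\ref{lem:ui}(b) and Step 3, all terms of $Y$ except the first are UI. Also $a\log^+(R_d/h)\le\delta\tau_d+C_\delta$. Conditional expectation preserves uniform integrability, so $\bar\Delta\le\delta\tau_d+W$.

Insert this in Eq.~\ref{eq:det} and subtract Eq.~\ref{eq:eiglow} for all indices other than $k$. This gives $\frac12\log(1/\lambda_k)\le\tau_k+d\delta\tau_d+W$. Replacing $\delta$ by $\delta/d$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and \ref{th:trim}}\label{sec:pmain}

Fix $\delta\le\varepsilon/8$ and put $\gamma_0=\sum_{k=2}^d\tau_k$. Let $\chi=0$ if case (I) of Lemma~\ref{lem:det} holds, and $\chi=1$ otherwise. Lemmas~\ref{lem:det}--\ref{lem:eig} give
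\begin{equation}\label{eq:Dchi}
|D-\gamma_0-\chi\tau_1|\le C\delta(\gamma_0+\chi\tau_1)+W .
\end{equation}
Here we used that $\tau_d\le\gamma_0$ if $d\ge2$, and that $G=\gamma_0=0$ if $d=1$. In every dimension, $|\ell_1-\tau_1|\le\delta(\gamma_0+\tau_1)+W$.

We claim that
\begin{equation}\label{eq:wrong}
\tau_1\le C(\delta/\varepsilon)\gamma_0+W
\end{equation}
in each of the following two situations.

Suppose first that $\chi=0$ and $\tau_1>(1+\varepsilon)N$. Since $\nu\le N$, case (I) gives $\tau_1\le\tau_1/(1+\varepsilon)+\delta(\gamma_0+\tau_1)+W$. This implies Eq.~\ref{eq:wrong}.

Suppose next that $\chi=1$ and $\tau_1\le(1-\varepsilon)N$. If $S\le1+\delta$, then $\nu\ge(1-\delta)N$, and case (II) gives
\[
(1-2\delta)(1+\varepsilon)\tau_1\le(1-2\delta)N\le\tau_1+\delta(\gamma_0+\tau_1)+W .
\]
This again implies Eq.~\ref{eq:wrong}. If $R_1\le h$, then $\tau_1\le1/4$. In the remaining case $S>1+\delta$ and $n=1$. Then $\delta<S-1\le e^{-\tau_1}Z$ by Eq.~\ref{eq:Z}, so $\tau_1\le\log(Z/\delta)$, which is UI. The claim follows.

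By the claim,
\[
\gamma(1+\varepsilon)-C(\delta/\varepsilon)\gamma_0-W\le\gamma_0+\chi\tau_1\le\gamma(1-\varepsilon)+C(\delta/\varepsilon)\gamma_0+W .
\]
Take $\delta$ to be a small multiple of $\varepsilon^2$. Then Eq.~\ref{eq:Dchi} shows that
\[
\zeta_1=\bigl((1-\varepsilon)\gamma(1+\varepsilon)-D\bigr)^++\bigl(D-(1+\varepsilon)\gamma(1-\varepsilon)\bigr)^+
\]
is UI. By Lemma~\ref{lem:ui}(a) it tends to zero in probability, so $\E\zeta_1\to0$.

Define $D_i$ and $\zeta_i$ at $X_i$ in the same way. Then
\begin{equation}\label{eq:decomp}
H-\widehat H=\frac1N\sum_iD_i+\frac1N\sum_i\log\frac{\widehat p(X_i)}{f(X_i)}+\Bigl(H+\frac1N\sum_i\log f(X_i)\Bigr).
\end{equation}
The last two terms tend to zero in $L^1$, by Lemma~\ref{lem:ui}(c) and the law of large numbers. Let $\xi_N$ be the sum of their absolute values and $N^{-1}\sum_i\zeta_i$. This proves Theorem~\ref{th:main}.

For $\widetilde H$, Eq.~\ref{eq:decomp} holds with $D_i\one\{R_{i,d}\le h\}$ in place of $D_i$. We have $|D|\one\{R_d\le h\}\le d/2+\zeta_1$, and $D\to0$ in probability. So this term also tends to zero in $L^1$. Applying the result to $X$, $X'$ and $X''$ proves Theorem~\ref{th:trim}. \qed

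\subsection{Proof of Theorem~\ref{th:crit}}

For $d\ge2$ we have $\tau_d\le\gamma(c)\le d\tau_d$. So Theorem~\ref{th:main} gives (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(i), while (ii)$\Rightarrow$(iii) is immediate.

Use primes for quantities computed from the two marginal samples. Projection does not increase distances, so $\tau_k',\tau_k''\le\tau_k$. Under (i), Theorem~\ref{th:main} therefore makes all three entropy estimates consistent in $L^1$, with either bandwidth. This gives $\E|\widehat I-I|\to0$ and (iv).

For the converse we must show that the marginal errors cannot cancel the joint error. Assume $\E|X|^2<\infty$, so that all expectations below are finite. Write $\gamma=\gamma(1+\varepsilon)$ and $\gamma^m=\gamma'(1-\varepsilon)+\gamma''(1-\varepsilon)$. By Theorem~\ref{th:main},
\begin{equation}\label{eq:mibias}
\E\widehat I-I\ge\E\bigl[(1-\varepsilon)\gamma-(1+\varepsilon)\gamma^m\bigr]-o(1).
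\end{equation}
Let $d^*=\max(d',d'')\le d-1$. For any set of $r\ge d^*$ indices $j\ne1$,
\begin{equation}\label{eq:proj}
\sum_j\frac{|U_j|^2}4\ge\sum_{k=1}^r(\tau_k'+\tau_k'')\ge\frac r{d^*}\,\gamma^m .
\end{equation}
Taking the joint neighbors of ranks $2,\dots,d$ gives $\gamma^m\le d^*\gamma/(d-1)\le\gamma$.

Let $F$ be the event $(1-\varepsilon)N<\tau_1\le(1+\varepsilon)N$. We claim that $\gamma-\gamma^m\ge\tau_d/d$ outside $F$. If $d^*\le d-2$, this follows from the last bound. If $\tau_1>(1+\varepsilon)N$, it follows from Eq.~\ref{eq:proj} with ranks $1,\dots,d$. In the remaining case $\tau_1\le(1-\varepsilon)N$ and, say, $d''=1$. Then $\gamma^m=\sum_{k=2}^{d-1}\tau_k'\le\gamma-\tau_d$.

Eq.~\ref{eq:mibias} now gives
\[
\E\widehat I-I\ge d^{-1}\E[\tau_d;F^c]-2\varepsilon d\,\E\tau_d-o(1).
\]
Halving the bandwidth multiplies every $\tau_k$ by $4$. For $\varepsilon<1/2$, the events $F$ for the two bandwidths are therefore disjoint. Writing the bandwidth as a subscript, we get
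\[
(\E\widehat I_h-I)+\tfrac14(\E\widehat I_{h/2}-I)\ge(d^{-1}-4\varepsilon d)\,\E\tau_d-o(1).
\]
With $\varepsilon=1/(8d^2)$, this shows (iv)$\Rightarrow$(i). \qed

\subsection{Proof of Theorem~\ref{th:mom}}

Constants may now depend on $p$ and $f$. Put $\theta=1-2/\max(d,2)$. The cases $p<p^*$, $p=p^*$ and $p>p^*$ correspond to $p\theta<2$, $p\theta=2$ and $p\theta>2$. Let shell $0$ be the unit ball, and let shell $j\ge1$ be $\{2^{j-1}<|x|\le2^j\}$.

\paragraph{Sufficiency.} Since $h\to0$, Eq.~\ref{eq:cond} forces $p>2$. By Theorems~\ref{th:main} and \ref{th:crit}, it suffices to prove $\E R_d^2=o(h^2)$. For this we may rescale so that $\Pp(|X|\le1)\ge1/2$. Write the probability of shell $j$ as $2^{-pj}a_j$, so that $\sum_ja_j<\infty$.

The unit ball contains at least $d+1$ sample points, except on an event of exponentially small probability. Since $R_d\le2\max_{i\le d+1}|X_i|$ and $p>2$, H\"older's inequality shows that this event contributes exponentially little to $\E R_d^2$. Outside it, every point in shell $j$ has $R_{i,d}\le2^{j+1}$, and (N2) bounds the sum of $R_{i,d}^d$ over that shell by $C2^{jd}$. If the shell has $M_j\ge1$ points, the sum of their $R_{i,d}^2$ is then at most $C4^jM_j^\theta$. Also $\E[M_j^\theta;M_j\ge1]\le\min\{\E M_j,(\E M_j)^\theta\}$. With $y_j=2^jN^{-1/p}$, we obtain
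\begin{equation}\label{eq:shell}
N^{1-2/p}\,\E R_d^2\le C\sum_{j\ge0}\min\bigl\{y_j^{2-p}a_j,\ y_j^{2-p\theta}a_j^\theta\bigr\}+o(1).
\end{equation}

If $p\theta<2$, the terms with $|\log y_j|>L$ sum to $O(e^{-cL})$, uniformly in $N$. For fixed $L$, the other $O(L)$ terms tend to zero because $a_j\to0$. Hence $\E R_d^2=o(N^{2/p-1})$.

If $p\theta=2$, the terms with $y_j>1$ have a bounded sum. The other $O(\log N)$ terms are at most $a_j^\theta$. H\"older's inequality, applied after removing a large fixed number of initial terms, shows that their sum is $o((\log N)^{1-\theta})$. Hence $\E R_d^2=o((\log N/N)^{2/d})$.

If $p\theta>2$, the sum is $O(N^{\theta-2/p})$, so $\E R_d^2=O(N^{-2/d})$. In all three cases $\E R_d^2=o(h^2)$, by Eq.~\ref{eq:cond} or by admissibility.

\paragraph{Necessity.} We may assume $p\ge2$, since $\mathcal F_2\subset\mathcal F_p$ for $p<2$ and Eq.~\ref{eq:cond} fails for all $p\le2$. Suppose that Eq.~\ref{eq:cond} fails, so that $p\le p^*$. Choose sample sizes $N_k$, growing as fast as needed below, at which $h\le4^{-k}h^*_{N_k}(p)$. Our densities are mixtures of disjoint translates of one smooth density supported in a ball of radius $1/4$. We call these translates bumps, and put any unassigned mass in a bump at the origin. Such a mixture is bounded and smooth, and it is regular if it has a finite $p$-th moment.

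Suppose $p<p^*$. Put a bump of mass $1/N_k$ at distance $r_k=2^{-k}N_k^{1/p}$ from the origin, with $r_1\ge4$ and $r_{k+1}\ge4r_k$. The $p$-th moment is finite because $\sum_kr_k^p/N_k<\infty$. When $N=N_k$, exactly one sample point falls in this bump with probability at least $1/e$. That point has $R_{i,1}\ge r_k/2$, so $\tau_{i,1}/N\ge4^{k-2}$. Thus $\E\Gamma_N(3/2)\to\infty$ and $\E R_d^2/h^2\to\infty$ along $N_k$.

Suppose $p=p^*$. Fix $1/(d+p)<\beta_1<\beta_2<1/p$. For $N=N_k$, use the shells with $N^{\beta_1}\le2^j\le N^{\beta_2}$. Their number is of order $\log N$, and we arrange that different $k$ use different shells. In shell $j$ place
\[
n_j=\bigl\lfloor2^{-k}2^{-pj}N/\log N\bigr\rfloor
\]
bumps of mass $1/N$ each. Their centers can be put at distance at least $s_j=c2^jn_j^{-1/d}$ from each other and from the complement of the shell. By the choice of $\beta_1$ and $\beta_2$, we have $n_j\ge1$ and $s_j\ge1$ when $N_k$ is large. Stage $k$ contributes $O(2^{-k})$ to the $p$-th moment. A point that is alone in its bump has $R_{i,1}\ge s_j/2$. Using $p\theta=2$, we get at $N=N_k$
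\[
\E R_d^2\ge\sum_j\frac{n_js_j^2}{4eN}\ge\frac cN\sum_j4^jn_j^\theta\ge c\,2^{-k}\Bigl(\frac{\log N}N\Bigr)^{2/d}\ge c\,8^kh^2 .
\]

In both cases Theorem~\ref{th:main} gives $\E\widehat H\to-\infty$ along $N_k$. For $d\ge2$, Theorem~\ref{th:crit} shows that $\E\widehat I\not\to I$ with bandwidth $h$ or with bandwidth $h/2$. Using $h/2$ for $X$ gives the same MI estimate as using $h$ for $2X$. So one of these two vectors is the required counterexample. \qed

\subsection{Proof of Theorem~\ref{th:gauss}}

\paragraph{Part (a).} Here $\Gamma_N(c)$ is the sum of those numbers $R_{i,1}^2/(4Nh^2)$ that exceed $c$. The largest $R_{i,1}$ lies between the gap separating the top two observations and the largest gap between consecutive observations. After multiplication by $\sqrt{2\log N}$, the first gap tends in law to a standard exponential variable, by classical extreme value theory. The second is tight on the same scale \citep{deh85}.

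If $Nh^2\log N\to\infty$, then $\Pp(\Gamma_N(1/2)=0)\to1$. If $Nh^2\log N$ is bounded along a subsequence, then $\Pp(\Gamma_N(3/2)\ge1)$ stays away from zero along it. If $Nh^2\log N\to0$, then $\Gamma_N(3/2)\to\infty$ in probability. Theorem~\ref{th:main} with $\varepsilon=1/2$ gives the three conclusions.

\paragraph{Part (b).} Take the mean to be zero and put $\sigma=\sqrt{1-\rho^2}$. Let $s(x)$ be the Mahalanobis norm, so that $f(x)=e^{-s(x)^2/2}/(2\pi\sigma)$. Let $L=\sqrt{2\log N}$ and fix $\eta,\varepsilon\in(0,1/2)$. Call $x$ \emph{inner} if $s(x)\le(1-\eta)L$, and \emph{outer} otherwise. For large $N$ we have $Nf\ge N^\eta$ on $\Omega=\{s\le(1-\eta)L+1\}$.

We first bound the contribution of the outer points. Cover the inner region by $O(L^2)$ small squares of fixed size inside $\Omega$. Except on an event of probability at most $\exp(-N^{\eta/2})$, each contains three sample points. That event is negligible by Cauchy--Schwarz. Outside it,
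\[
R_{i,2}\le1+C\bigl(s(X_i)-(1-\eta)L\bigr)^+\qquad\text{for all }i .
\]
Points with $s>(1+\eta)L$ then contribute $O(L^2N^{1-(1+\eta)^2})=o(1)$ to $\E\sum_iR_{i,2}^2$. For the other outer points, the balls in (N2) lie in the region $|s-L|\le C\eta L$, whose area is at most $C\eta L^2$. Hence
\[
\E\sum_{X_i\text{ outer}}R_{i,2}^2\le C\eta\log N
\]
for large $N$, with $C$ independent of $\eta$. Inner points have $R_{i,1}\le1$, so their indicators in Eq.~\ref{eq:gamma} vanish, because $Nh^2\to\infty$. The same argument applies to each one-dimensional marginal, where only the indicator terms are present. Writing $\|\cdot\|_1$ for the $L^1$ norm, we conclude that for $c=1\pm\varepsilon$,
\begin{equation}\label{eq:outer}
\Bigl\|4Nh^2\Gamma_N(c)-\sum_{X_i\text{ inner}}R_{i,2}^2\Bigr\|_1+4Nh^2\,\E\bigl[\Gamma_N'(c)+\Gamma_N''(c)\bigr]\le C\eta\log N .
\end{equation}

For the inner points, put $r(x)=\log N/\sqrt{Nf(x)}$ and $F=\sum_{X_i\text{ inner}}\min\{R_{i,2},r(X_i)\}^2$. Uniformly over inner $x$, we have $f=(1+o(1))f(x)$ on the ball of radius $r(x)$ about $x$. Hence $\Pp(R_2>r(x)\mid X_1=x)\le e^{-c(\log N)^2}$, and the truncation changes the sum by $o(1)$ in $L^1$. Given $X_1=x$, the probability of the ball of radius $R_2$ about $x$ has the Beta$(2,N-2)$ law, with mean $2/N$. Therefore
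\[
\E F=(1+o(1))\,N\int_{\text{inner}}f(x)\frac{2}{\pi Nf(x)}\,dx=(1+o(1))\,4\sigma(1-\eta)^2\log N .
\]
Deleting $X_1$ affects its own term in $F$ and, by (N1), at most $C$ others. Each affected point $X_i$ is within $r(X_i)$ of $X_1$. So $F$ changes by at most $Cr(X_1)^2\one\{X_1\in\Omega\}$. The Efron--Stein inequality gives
\[
\operatorname{Var}F\le CN\int_\Omega fr^4\le C(\log N)^5N^{-\eta}\to0 .
\]
Combine these estimates with Eq.~\ref{eq:outer}, and apply Theorem~\ref{th:main} to the three entropies. With $b_N=\log N/(Nh^2)$, we get
\[
\E|\widehat I-I-\sigma b_N|\le C(\eta+\varepsilon)b_N+o(1+b_N).
\]
Since $\eta$ and $\varepsilon$ are arbitrary, (b) follows. \qed

\section{Related Work}

\noindent{\bf Local Likelihood Estimators}\quad Local likelihood density estimation is due to \citet{hj96} and \citet{loader96}. The closest work to ours, after \citet{gao15b}, is \citet{gov16}. They drop the normalization of the local Gaussian and obtain a closed form, which in our notation is $D=-\frac12\log\det(T-mm^\top)-\frac12(\kappa-1)$. They use it with nearest-neighbor bandwidths and identify a distribution-free bias. That analysis assumes a twice continuously differentiable density and an interchange of limits. Our lemmas also cover their closed form when the bandwidth is deterministic. Since $\det T=\kappa\det(T-mm^\top)$, this $D$ is within $V$ of $\frac12\sum_k\log(1/\lambda_k)$, and it tends to zero in probability. Lemmas~\ref{lem:ui} and \ref{lem:eig} then give Theorem~\ref{th:main} with $\Gamma_N(0)$ on both sides. So the divergence persists without normalization. The effect of normalization is the threshold in Eq.~\ref{eq:gamma}.

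\medskip\noindent{\bf Tails in Entropy Estimation}\quad The characterization of the Kozachenko--Leonenko estimator by \citet{dg22} is the model for Theorem~\ref{th:crit}. \citet{zl18} give smooth densities for which that estimator is inconsistent. It has long been known that light-tailed kernels make leave-one-out log-likelihoods sensitive to isolated points \citep{sg81,hall87}; see also \citet{hm93} for entropy. There the density estimate at an isolated point is too small, and including the point itself removes the problem. Here the point is included and the estimate is too large, through the collapse of the fitted covariance.

\medskip\noindent{\bf Nearest-Neighbor Distances}\quad The moment condition $p>2d/(d-2)$ for squared nearest-neighbor distances to be of order $N^{-2/d}$ is known \citep{kkw06,py11}, and the shell and packing arguments behind Eq.~\ref{eq:shell} are standard. \citet{lii11} computes nearest-neighbor moments for normal data when the power exceeds the dimension. Theorem~\ref{th:gauss}(b) uses the case where the two are equal. What is new here is the proof that these distances determine the error of the local Gaussian estimator.

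\section{Conclusion and Future Work}

For regular densities, the Gaussian kernel and admissible bandwidths, the nonvanishing error of local Gaussian entropy estimation comes entirely from isolated sample points. It is quadratic in their distances to their neighbors. As a result, a guarantee over a moment class needs more than two moments, whereas the Kozachenko--Leonenko estimator needs only a logarithmic one. Reverting to the kernel estimate at isolated points closes this gap.

Our results concern the estimator as defined and analyzed by \citet{gao15b}. Their experiments use data-dependent bandwidths, truncated sums and a Newton iteration that may stop at a local maximum, and we have not analyzed those changes. Other kernels and unequal bandwidths also remain to be treated. Finally, $\xi_N$ is shown to vanish without a rate, and it would be useful to quantify it under smoothness assumptions.

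\begin{thebibliography}{99}\small

\bibitem[Biau and Devroye(2015)]{bd15}
G.~Biau and L.~Devroye. \emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.

\bibitem[Deheuvels(1985)]{deh85}
P.~Deheuvels. The limiting behaviour of the maximal spacing generated by an i.i.d.\ sequence of Gaussian random variables. \emph{J. Appl. Probab.}, 22, 1985.

\bibitem[Devroye and Gy\"orfi(2021)]{dg22}
L.~Devroye and L.~Gy\"orfi. On the consistency of the Kozachenko--Leonenko entropy estimate. arXiv:2102.12952, 2021.

\bibitem[Gao et~al.(2015a)]{gao15a}
S.~Gao, G.~Ver Steeg, and A.~Galstyan. Efficient estimation of mutual information for strongly dependent variables. In \emph{AISTATS}, 2015. arXiv:1411.2003.

\bibitem[Gao et~al.(2015b)]{gao15b}
S.~Gao, G.~Ver Steeg, and A.~Galstyan. Estimating mutual information by local Gaussian approximation. In \emph{UAI}, 2015. arXiv:1508.00536.

\bibitem[Gao, Oh and Viswanath(2016)]{gov16}
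W.~Gao, S.~Oh, and P.~Viswanath. Breaking the bandwidth barrier: Geometrical adaptive entropy estimation. In \emph{NIPS}, 2016. arXiv:1609.02208.

\bibitem[Hall(1987)]{hall87}
P.~Hall. On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.}, 15, 1987.

\bibitem[Hall and Morton(1993)]{hm93}
P.~Hall and S.~C. Morton. On the estimation of entropy. \emph{Ann. Inst. Statist. Math.}, 45:69--88, 1993.

\bibitem[Hjort and Jones(1996)]{hj96}
N.~L. Hjort and M.~C. Jones. Locally parametric nonparametric density estimation. \emph{Ann. Statist.}, 24, 1996.

\bibitem[Kohler et~al.(2006)]{kkw06}
M.~Kohler, A.~Krzy\.zak, and H.~Walk. Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data. \emph{J. Multivariate Anal.}, 97:311--323, 2006.

\bibitem[Liiti\"ainen(2011)]{lii11}
E.~Liiti\"ainen. Asymptotic moments of near neighbor distances for the Gaussian distribution. \emph{Electron. J. Probab.}, 16:2545--2573, 2011.

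\bibitem[Loader(1996)]{loader96}
C.~R. Loader. Local likelihood density estimation. \emph{Ann. Statist.}, 24, 1996.

\bibitem[Penrose and Yukich(2011)]{py11}
M.~D. Penrose and J.~E. Yukich. Laws of large numbers and nearest neighbor distances. In \emph{Advances in Directional and Linear Statistics}. Physica-Verlag, 2011.

\bibitem[Schuster and Gregory(1981)]{sg81}
E.~F. Schuster and G.~G. Gregory. On the nonconsistency of maximum likelihood nonparametric density estimators. In \emph{Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface}, 1981.

\bibitem[Stone(1977)]{stone77}
C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5, 1977.

\bibitem[Zhao and Lai(2018)]{zl18}
P.~Zhao and L.~Lai. Analysis of KNN information estimators for smooth distributions. arXiv:1810.11571, 2018.

\end{thebibliography}

\end{document}
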